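\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DA}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Light tails in $\R^d$: limit laws of regular exponential families under extreme deviation, and their domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an i.i.d. sample in $\R^d$ whose law is not carried by a hyperplane and whose moment generating function has an open domain. When the mean of a large enough sample falls in a remote half-space, each summand nearly follows a tilted distribution. This paper finds all non degenerate limits of the affinely normalized tilted distributions as the deviation becomes extreme, the limit being required to be the same in all directions. No density and no regularity of the tail are assumed. The limits are exactly the non degenerate Gauss--Wishart laws, which are built from two normal vectors and a Wishart law on a homogeneous cone. For $d=1$ these are the normal and gamma limits of Balkema, Kl\"uppelberg and Resnick.

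Each domain of attraction is characterized by the convergence of the standardized moments of order at most $3+d(d-1)/2$. A normal limit occurs if and only if one scalar function, the determinant of the tilted covariance, is self neglecting. For $d\ge2$, a Wishart limit forces the closed convex hull of the support to be exactly a cone.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ in $\R^d$, with sum $S_1^n$. This paper asks which shapes the law of $X_1$ can take when $S_1^n/n$ is forced to an extreme level, and which distributions produce each shape.

Put $K(t):=\log E\exp\ip{t}{X}$ and $\N:=\{K<\infty\}$. For $t\in\N$ let $\mathcal X_t$ have the tilted distribution
\[
\Pi_t(dx):=\exp\big(\ip tx-K(t)\big)P(X\in dx),
\]
with mean $m(t):=K'(t)$ and covariance matrix $s^2(t):=K''(t)$. By the Gibbs conditional principle \cite{Csiszar,DF}, $\Pi_t$ is the limit as $n\to\infty$ of the law of $X_1$ given that $S_1^n/n$ lies in the half-space with dominating point $m(t)$. The deviation becomes extreme when $t$ leaves every compact subset of $\N$.

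Broniatowski and Cao \cite{BC} carried this principle to levels which grow with $n$, for $d=1$ and for densities with a regular light tail; see also \cite{BBC}. They show that the skewness of $\mathcal X_t$ tends to $0$ and that $s$ is self neglecting, and deduce that the conditioned summand is asymptotically normal (\cite{BC}, Corollary 3.1 and Section 4.3). Their extension to $\R^d$ involves a single real constraint. Sufficient conditions on a density in $\R^d$ for the asymptotic normality of $\mathcal X_t$ are given in \cite{BNK,JN}.

Without such conditions other shapes occur. On the line Balkema, Kl\"uppelberg and Resnick proved that the only limits are the normal and the gamma laws \cite{BKR1}, and studied their domains of attraction \cite{BKR3}. They took up the multivariate problem in \cite{BKR2} through the notion of a stable family, one whose members are all of the same affine type. To our knowledge neither the list of the limits nor a description of their domains of attraction was available in general dimension.

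Both are given here. We assume that $X$ is not carried by a hyperplane and that $\N$ is open, and we ask for one limit common to all ways of leaving the compact subsets of $\N$. Limits along a single direction are not treated. The results are as follows.
\begin{itemize}
\item The non degenerate limits are exactly the non degenerate Gauss--Wishart laws (Theorem \ref{ThmLimits}).
\item Attraction to any of them is decided by the standardized moments of $\mathcal X_t$ of order at most $3+d(d-1)/2$ (Theorem \ref{ThmMoments}).
\item Each of the two properties met in \cite{BC} is necessary and sufficient for a normal limit in every dimension. Moreover only the trace of the skewness tensor, or only the determinant of $s^2$, has to be examined (Theorem \ref{ThmNormal}).
\item When $d\ge2$, a Wishart limit determines $\N$ and the closed convex hull of the support of $X$ exactly, up to affine maps (Theorem \ref{ThmWishart}). This fails on the line.
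\end{itemize}

The classification rests on the geometry of homogeneous convex domains, due to Vinberg \cite{V2}, and of homogeneous Hessian domains, due to Shima \cite{Shima} and Ishi \cite{Ishi17}. Exponential families invariant under the triangular group of a given homogeneous cone were characterized in \cite{IK}.

Section \ref{SectNot} fixes the hypotheses and defines the Gauss--Wishart laws. Section \ref{SectTools} contains two tools. The limit laws and their domains of attraction are obtained in Section \ref{SectMain}, and Section \ref{SectExc} transfers the results to the conditioned sample. Two geometric proofs are placed in the Appendix.

\section{Notation and hypotheses}\label{SectNot}

A random vector is \emph{full} if no hyperplane carries its law, and \emph{standardized} if it has mean $0$ and covariance $I$. Throughout,
\begin{equation}\label{H}
X\text{ is full and }\N\text{ is open.}
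\end{equation}
Then $K$ tends to $+\infty$ at each boundary point of $\N$, and $m$ is a diffeomorphism from $\N$ onto the interior $\M$ of the convex hull of the support of $X$; see \cite{BN}. We write $t\to\partial$ when $t$ leaves every compact subset of its domain. The closed ball with centre $0$ and radius $r$ is $\B_r$.

A full vector $W$ \emph{attracts} $X$, written $X\in\DA(W)$, if there are invertible affine maps $\alpha_t$ such that
\begin{equation}\label{DA}
\alpha_t(\mathcal X_t)\longrightarrow W\quad\text{in law as }t\to\partial .
\end{equation}

\textbf{Potentials and frames.} A \emph{potential} is a lower semicontinuous convex function $L:\R^d\to(-\infty,\infty]$ with a non void open domain, on which it is smooth with $L''>0$. A \emph{frame} of $L$ at $t$ is a map $\varphi(z)=t+Bz$ with $B^TL''(t)B=I$. We set
\[
L_\varphi(z):=L(t+Bz)-L(t)-\ip{L'(t)}{Bz}.
\]
If $\psi$ is a frame of $L_\varphi$, then $\varphi\psi$ is a frame of $L$ and $(L_\varphi)_\psi=L_{\varphi\psi}$. The function $K_\varphi$ is the cumulant function of the standardized vector $Y_\varphi:=B^T(\mathcal X_t-m(t))$.

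Let $G(L)$ be the group of invertible affine maps $g$ such that $L\circ g$ is the sum of $L$ and an affine function. We call $L$ \emph{homogeneous} if $G(L)$ is transitive on the domain of $L$.

\textbf{Siegel domains.} Write $d=d_1+d_2+d_3$, where any term may vanish. Let $V\subset\R^{d_3}$ be an open convex cone containing no line, $V^*$ its open dual cone, and $e\in V$. Let $Q:\R^{d_2}\to\overline V$ be a homogeneous quadratic map which vanishes only at $0$. Put
\[
D:=\{v=(w,y):\ y-Q(w)\in V\},\qquad v_0:=(0,e).
\]
A group of linear or affine maps is \emph{triangular} if it is connected and its linear parts are triangular in some real basis. Let $T_0$ be a triangular group of maps $(w,y)\mapsto(g_2w,g_3y)$ with $Q(g_2w)=g_3Q(w)$. We require that it contain the dilations $(w,y)\mapsto(\rho w,\rho^2y)$, $\rho>0$, and act simply transitively on $V$. Let $T$ be generated by $T_0$ and the shears
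\[
(w,y)\mapsto\big(w+c,\ y+Q(w+c)-Q(w)\big),\qquad c\in\R^{d_2}.
\]
Then $T$ is transitive on $D$. We call $(D,T)$ a \emph{Siegel pair}.

\textbf{Wishart laws.} A vector $R$ in $\R^{d_3}$ has a \emph{Wishart law} if
\[
\Delta(y):=E\exp\big(-\ip{y-e}{R}\big)
\]
is finite on $V$ and $\Delta(g_3y)=\Delta(g_3e)\Delta(y)$ for all elements of $T_0$. Since $\Delta(\rho y)/\Delta(y)$ is a power of $\rho$, the vector $R$ lies in $\overline{V^*}$.

These laws, also called Riesz laws, are completely known \cite{Gindikin,Ishi00}. Let the cone have rank $k$ and root spaces of dimensions $n_{ji}$, $i<j\le k$. With the numbering of \cite{Ishi00}, they are indexed by those $\beta\in\R^k$ such that, for some $\varepsilon\in\{0,1\}^k$, the number $\beta_j-\frac12\sum_{i<j}\varepsilon_in_{ji}$ is positive when $\varepsilon_j=1$ and zero when $\varepsilon_j=0$. The proofs below do not use this list.

\textbf{Gauss--Wishart laws.} Let $A$ be an affine map from $\R^{d_2+d_3}$ to the symmetric $d_1\times d_1$ matrices, with $A(v_0)=I$. We call $A$ \emph{equivariant} if for each $g\in T$ there is an invertible matrix $g_1$ with $A(gv)=g_1A(v)g_1^T$ for all $v$. Then $A>0$ on $D$. Define a quadratic map $q$ and symmetric matrices $\Sigma(x)$ by
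\[
\ip{v-v_0}{q(z)}=\tfrac12\ip{z}{(A(v)-I)z},\qquad \tfrac12\ip{w}{\Sigma(x)w}=\ip{Q(w)}{x}.
\]
Let $Z\in\R^{d_1}$ and $Z'\in\R^{d_2}$ be standard normal, let $R$ be Wishart, and let the three be independent. A \emph{Gauss--Wishart law} is the law of an invertible affine image of
\begin{equation}\label{GW}
(W_1,W_2)=\Big(Z,\ \ q(Z)+\big(\Sigma(R)^{1/2}Z',\,R\big)\Big),
\end{equation}
with $A$ equivariant. Gaussian integration gives, for $v=(w,y)\in D$,
\begin{equation}\label{LT}
Ee^{\ip{u}{W_1}-\ip{v-v_0}{W_2}}=\frac{\Delta(y-Q(w))}{\sqrt{\det A(v)}}\exp\Big(\tfrac12\ip{u}{A(v)^{-1}u}\Big).
\end{equation}

\begin{ex}\label{Ex2}
\textbf{The line and the plane.} Let $\Gamma_\beta$ be a gamma variable with shape $\beta$, and $\Gamma_0=0$. For $d=1$ the full Gauss--Wishart types are $Z$ and $\Gamma_\beta$. For $d=2$ they are
\[
(Z,Z'),\quad (Z,\Gamma_\beta),\quad(\Gamma_\beta,\Gamma'_{\beta'}),\quad\big(Z,\tfrac12Z^2+\Gamma_{\beta''}\big),\quad\big(\sqrt{\Gamma_\beta}\,Z',\Gamma_\beta\big),
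\]
with independent ingredients, $\beta,\beta'>0$ and $\beta''\ge0$.
\end{ex}

\begin{ex}
\textbf{Higher dimensions.} When $V$ is the cone of positive definite matrices, $\Delta(y)=(\det y)^{-\beta}$ gives the classical Wishart matrix $R$. The choice $A(y)=y$ gives $(Z,\frac12ZZ^T+R)$, and $Q(w)=\frac12ww^T$ gives $(R^{1/2}Z',R)$. All three ingredients interact in the following vector of $\R^4$:
\[
\big(Z_1,\ Z_2,\ Z_1Z_2/\sqrt2+\sqrt{\Gamma_\beta}\,Z',\ \tfrac12Z_2^2+\Gamma_\beta\big).
\]
\end{ex}

\section{A Tauberian theorem and a structure theorem}\label{SectTools}

\subsection{From convergence in law to cumulant functions}

Consider the condition
\begin{equation}\label{B}
\text{there is $r>0$ such that $K_\varphi\le1$ on $\B_r$ for every frame $\varphi$ of $K$.}
\end{equation}

\begin{lem}\label{LemCompact}
(a) If the third moments of the vectors $Y_\varphi$ are uniformly bounded, then (\ref{B}) holds.

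(b) Assume (\ref{B}), and let $Y_{\varphi_k}$ converge in law, with $\varphi_k(0)\to\partial$. Then the cumulant function $L$ of the limit is a potential, and $K_{\varphi_k}\to L$ with all derivatives, locally uniformly on the domain $\Omega$ of $L$. If $z_k\to z\in\Omega$, then $\varphi_k(z_k)\to\partial$.
\end{lem}

\begin{proof}
(a) For $|z|=1$ the function $f(\lambda)=K_\varphi(\lambda z)$ satisfies $f''(0)=1$ and $|f'''|\le c(f'')^{3/2}$ on its domain. Hence $f''\le4$ there for $|\lambda|\le1/c$. As $f$ blows up at a finite end of its domain, $f(\lambda)\le2\lambda^2$ for $|\lambda|\le1/c$.

(b) Let $U$ be the interior of the convex set $\{\limsup K_{\varphi_k}<\infty\}$; it contains $0$. By uniform integrability and analyticity the stated convergence holds on $U$, and the limit law is standardized.

A frame $\psi$ of $L$ at $z\in U$ is a limit of frames $\psi_k$ of $K_{\varphi_k}$ at $z$. Applying (\ref{B}) to $\varphi_k\psi_k$ shows that $\psi(w)\in U$ for $|w|<r$. Therefore, for any boundary point $b$ of $U$,
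\begin{equation}\label{blow}
\frac{d^2}{d\lambda^2}L(\lambda b)\ge\frac{r^2}{(1-\lambda)^2},\qquad0\le\lambda<1 .
\end{equation}
So $L(\lambda b)\to\infty$ as $\lambda\to1$, and $\Omega=U$ by convexity.

Suppose finally that $\varphi_k(z_k)$ stays in a compact subset of $\N$ along a subsequence. Take frames $\psi_k\to\psi$ of $K_{\varphi_k}$ at $z_k$. A subsequence of $\varphi_k\psi_k$ tends to a frame $\chi$ of $K$, and $K_\chi=L_\psi$. Then $\varphi_k(0)\to\chi\psi^{-1}(0)\in\N$, a contradiction.
\end{proof}

For $d=1$ the next result is in \cite{BKR1}. The homogeneity which it asserts is the stability of \cite{BKR2}.

\begin{thm}\label{ThmTauber}
Let $X\in\DA(W)$. Then (\ref{B}) holds and $W$ has exponential moments. Take $W$ standardized, with cumulant function $L$ and domain $\Omega$. Then $L$ is a homogeneous potential, and there are frames $\varphi_t(z)=t+B_tz$ such that $K_{\varphi_t}\to L$ with all derivatives, locally uniformly on $\Omega$, as $t\to\partial$. Moreover:
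\begin{itemize}
\item[(T)] if $t_k\to\partial$ and $z_k\to z\in\Omega$, then $t_k':=\varphi_{t_k}(z_k)$ lies eventually in $\N$, $t_k'\to\partial$, and the sequence $\varphi_{t_k}^{-1}\varphi_{t'_k}$ is bounded, with all its limit points in $G(L)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\nu_t$ and $\nu$ be the laws of $\alpha_t(\mathcal X_t)$ and $W$. Any sequence of tilted laws has a subsequence whose images under suitable invertible affine maps converge to $\nu$ or to some $\Pi_t$. These limits are full. By the portmanteau theorem there is therefore $\eta>0$ such that $\nu$ and all the $\Pi_t$ give mass at most $1-\eta$ to every hyperplane. Fix $\epsilon\in(0,1)$ with $e^{-\epsilon}>1-\eta$.

We claim that the cumulant function of $\nu_t$ is at most $\epsilon$ on a fixed ball, for $t$ outside a compact set. Otherwise, since $\N$ is open, the intermediate value theorem gives $t_k\to\partial$ and $z_k\to0$ such that
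\[
\nu_k'(dx):=e^{\ip{z_k}{x}-\epsilon}\nu_{t_k}(dx)
\]
is a probability measure. It converges vaguely to $e^{-\epsilon}\nu$, so that no subsequence is tight. But $\nu_k'$ is an affine image of a tilted law. Along a subsequence it is thus the image under an affine map $\gamma_k$ of a law which converges to $\nu''$, where $\nu''$ is $\nu$ or some $\Pi_t$. Lack of tightness forces $\|\gamma_k\|\to\infty$. If $\gamma\neq0$ is a limit point of $\gamma_k/\|\gamma_k\|$, then $\nu''(\gamma=0)\ge e^{-\epsilon}>1-\eta$. This is impossible, and the claim follows.

Hence all moments converge. Take $W$ standardized. After composing $\alpha_t$ with affine maps which tend to the identity, we have $\alpha_t(\mathcal X_t)=Y_{\varphi_t}$ for a frame $\varphi_t$ at $t$. Two frames at the same point differ by an orthogonal map. So the claim gives (\ref{B}) outside a compact set, and continuity gives it inside. Lemma \ref{LemCompact} now applies.

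In (T), the map $\psi_k:=\varphi_{t_k}^{-1}\varphi_{t_k'}$ is a frame of $K_{\varphi_{t_k}}$ at $z_k$. The sequence is therefore bounded, and any limit point $\psi$ is a frame of $L$ at $z$. Near $0$ we have $L_\psi=\lim K_{\varphi_{t'_k}}=L$, so these two cumulant functions coincide. Thus $\psi\in G(L)$ and $\psi(0)=z$, which also proves homogeneity.
\end{proof}

\subsection{Homogeneous potentials}

Three classical facts will be used.
\begin{itemize}
\item[(C)] (Calabi \cite{Calabi}.) If a potential has a constant Hessian determinant and the Riemannian metric $L''$ is complete, then it is a quadratic polynomial on $\R^d$.
\item[(V1)] (Vinberg \cite{V1}.) The identity component of a real linear algebraic group is the product of a triangular subgroup and a compact subgroup.
\item[(V2)] (Vinberg \cite{V2}, Chapter II.) Let a triangular affine group $T$ act simply transitively on an open convex set $D$ containing no line. Then $(D,T)$ is a Siegel pair in suitable affine coordinates.
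\end{itemize}
The next theorem is a form of the structure theory of \cite{Shima,Ishi17}. The Appendix gives a direct proof of the form needed here.

\begin{thm}\label{ThmStructure}
Let $L$ be a homogeneous potential and $z_0$ a point of its domain. There are affine coordinates $(u,v)$ in which $z_0=(0,v_0)$, the domain is $\R^{d_1}\times D$ and, up to an affine function,
\begin{equation}\label{struct}
L(u,v)=\tfrac12\ip{u}{A(v)^{-1}u}+\Lambda(v).
\end{equation}
Here $(D,T)$ is a Siegel pair, $A$ is affine and equivariant, and $\Lambda\circ g-\Lambda$ is constant for each $g\in T$.
\end{thm}

\section{Limit laws under extreme events}\label{SectMain}

\subsection{The possible limits}

\begin{thm}\label{ThmLimits}
A full vector $W$ in $\R^d$ attracts some $X$ satisfying (\ref{H}) if and only if it has a Gauss--Wishart law.
\end{thm}

\begin{proof}
Let $W$ be given by (\ref{GW}) and be full. The logarithm of (\ref{LT}) changes by an affine function under the maps $(u,v)\mapsto(g_1u,gv)$, $g\in T$, and $(u,v)\mapsto(u+A(v)z,v)$, $z\in\R^{d_1}$. These generate a group which is transitive on $\R^{d_1}\times D$. Hence every frame at a point of this set maps a fixed ball into it. As in (\ref{blow}), the transform blows up at the boundary, so that $W$ satisfies (\ref{H}). By transitivity every tilt of $W$ is an affine image of $W$. Thus $W\in\DA(W)$.

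Conversely let $X\in\DA(W)$. By Theorems \ref{ThmTauber} and \ref{ThmStructure}, an invertible affine image $(W_1,W_2)$ of $W$ satisfies
\[
Ee^{\ip u{W_1}-\ip{v-v_0}{W_2}}=\exp\Big(\tfrac12\ip u{A(v)^{-1}u}+\Lambda(v)\Big),\qquad v\in D,
\]
with $\Lambda(v_0)=0$. So the measure $E[e^{-\ip{v-v_0}{W_2}};W_1\in dz]$ is $e^{\Lambda(v)}$ times the centred normal law with covariance $A(v)^{-1}$. Taking $v=v_0$ shows that $W_1$ is standard normal. Dividing the two normal densities, we find that $Y:=W_2-q(W_1)$ satisfies
\[
E\big[e^{-\ip{v-v_0}{Y}}\,\big|\,W_1\big]=e^{\Lambda(v)}\sqrt{\det A(v)}=:\delta(v).
\]
Hence $Y$ is independent of $W_1$.

Each $g\in T$ multiplies $\delta$ by a constant, which defines a continuous character of $T$. Conjugation by a dilation turns the shear with parameter $c$ into the shear with parameter $\rho c$. Letting $\rho\to0$ shows that the character equals $1$ on shears. Therefore $\delta(w,y)=\Delta(y-Q(w))$ with $\Delta:=\delta(0,\cdot)$. Taking $w=0$ shows that the last $d_3$ coordinates of $Y$ have a Wishart law with transform $\Delta$. So $(W_1,W_2)$ has the transform (\ref{LT}).
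\end{proof}

\subsection{Domains of attraction}

\begin{thm}\label{ThmMoments}
Assume (\ref{H}). Let $W$ be a standardized Gauss--Wishart vector and $\kappa:=3+d(d-1)/2$. Then $X\in\DA(W)$ if and only if there are frames $\varphi_t$ at $t$ such that the moments of $Y_{\varphi_t}$ of order at most $\kappa$ tend to those of $W$ as $t\to\partial$.
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{ThmTauber}. For sufficiency we adapt Singer's argument for infinitesimally homogeneous spaces \cite{Singer}. By Lemma \ref{LemCompact}, (\ref{B}) holds. Let $L$ be the cumulant function of $W$, and $M$ that of a limit in law of $Y_{\varphi_{t_k}}$, $t_k\to\partial$. It is enough to prove that $M=L$.

Say that a frame $\psi$ of a potential $M$ is \emph{$i$-adapted} if $M_\psi$ and $L$ have the same Taylor polynomial of degree $i$ at $0$. For our $M$ the identity is $\kappa$-adapted. There is also a $\kappa$-adapted frame at every point $z$ of the domain: take a limit point of $\varphi_{t_k}^{-1}\varphi_{t_k'}$, where $t'_k=\varphi_{t_k}(z)\to\partial$. By homogeneity $L$ has at every point a frame adapted to all orders.

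Let $H_i$ be the group of orthogonal maps which fix the Taylor polynomial of $L$ of degree $i$, and $\mathfrak h_i$ its Lie algebra. These algebras decrease from $\mathfrak h_2$, which has dimension $d(d-1)/2$. Hence $\mathfrak h_i=\mathfrak h_{i+1}$ for some $2\le i\le\kappa-1$.

\emph{Claim. If $\mathfrak h_i=\mathfrak h_{i+1}$ and a potential $M$ has an $(i+1)$-adapted frame at every point, then each such frame is $(i+2)$-adapted.}

We may assume that the frame is the identity. Fix $\xi\in\R^d$. Along a smooth curve of frames at the points $\lambda\xi$, the Taylor polynomial of degree $i+1$ moves smoothly in one orbit of the orthogonal group. This orbit is a compact submanifold, and the motion lifts smoothly to the group. So there is a smooth curve of $(i+1)$-adapted frames $z\mapsto\lambda\xi+B_\lambda z$ with $B_0=I$. Let $M_j$ be the term of degree $j$ in the Taylor series of $M$. Differentiating at $\lambda=0$ gives
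\[
\partial_\xi M_{j+1}(z)+\ip{\dot B_0z}{M_j'(z)}=0,\qquad 2\le j\le i+1 .
\]
The same relations hold for $L$, with another matrix. Let $\tau$ be the difference of the two matrices. Since $M_j=L_j$ for $j\le i+1$, subtraction gives $\ip{\tau z}{L_j'(z)}=0$ for $2\le j\le i$. This means that $\tau\in\mathfrak h_i=\mathfrak h_{i+1}$. The relation for $j=i+1$ then reads $\partial_\xi(M_{i+2}-L_{i+2})=0$. As $\xi$ is arbitrary, the claim follows.

Applied to $L$ and to the frames in $H_{i+1}$, the claim gives $H_{i+1}=H_{i+2}$. It can therefore be iterated. So $M$ and $L$ have the same Taylor series, and these cumulant functions coincide.
\end{proof}

\begin{rem}
The order $\kappa$ is optimal for $d=1$ and $d=2$. Indeed for $\beta''=\beta-\frac12$ the last two laws of Example \ref{Ex2} have the same standardized moments up to order $3$, and they are not of the same affine type. No optimality is claimed for $d\ge3$.
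\end{rem}

\subsection{The normal limit}

For the normal law much less than the third moments is needed. Put
\[
F(t):=\log\det s^2(t),\qquad b(t):=\big|E\big(|Y_\varphi|^2\,Y_\varphi\big)\big|,
\]
where $\varphi$ is any frame at $t$. Thus $b(t)$ is the length of the skewness vector of \cite{MRS}. It is also the length of the gradient of $F\circ\varphi$ at $0$. Let $s(t)$ be the positive square root of $s^2(t)$.

\begin{thm}\label{ThmNormal}
Under (\ref{H}) the following are equivalent, all limits being taken as $t\to\partial$.
\begin{itemize}
\item[(i)] $X$ is attracted by the standard normal law of $\R^d$.
\item[(ii)] $b(t)\to0$.
\item[(iii)] $\det s^2$ is self neglecting: for each $r$, the set $t+s(t)^{-1}\B_r$ lies eventually in $\N$, and uniformly for $z\in\B_r$
\[
\frac{\det s^2\big(t+s(t)^{-1}z\big)}{\det s^2(t)}\longrightarrow1 .
\]
\end{itemize}
\end{thm}

\begin{proof}
By Theorem \ref{ThmTauber}, (i) implies (ii) and (iii). For the converses put
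\[
J(t,t'):=\ip{t'-t}{m(t')-m(t)}=\int_0^1\big|s\big(t+\lambda(t'-t)\big)(t'-t)\big|^2d\lambda .
\]
Each of (ii) and (iii) implies that
\begin{equation}\label{osc}
F(t)-F(t')\to0\quad\text{if }[t,t']\to\partial\text{ and }J(t,t')\text{ stays bounded.}
\end{equation}
Under (ii) this follows from $|F(t)-F(t')|\le\sqrt J\,\sup_{[t,t']}b$. Under (iii), choose $t''\in[t,t']$ where the integrand is at most $J$; then $t$ and $t'$ lie in $t''+s(t'')^{-1}\B_{\sqrt J}$. We show that (\ref{osc}) implies (i).

\emph{Step 1: (\ref{B}) holds.} Choose a compact $C\subset\N$ such that $|F(t)-F(t')|\le\frac12\log2$ whenever $[t,t']$ misses $C$ and $J(t,t')\le d+1$. Put
\[
\mathcal K(t',t):=K(t')-K(t)-\ip{m(t)}{t'-t}.
\]
This quantity increases strictly as $t$ moves away from $t'$ along a ray. Hence there is $h\in(0,1]$ such that, for $t$ outside a larger compact set, the bounded convex set $\{\mathcal K(\cdot,t)<h\}$ misses $C$.

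Fix such a $t$. By John's theorem this set is the image, under an affine map $\chi$, of an open set $S$ with $\B_1\subset\overline S\subset\B_d$. The convex function $f:=\mathcal K(\chi(\cdot),t)-h$ vanishes on $\partial S$ and has its minimum $-h$ at $z_0:=\chi^{-1}(t)$. Below, $c_1,c_2,\dots$ are positive constants depending only on $d$ and $h$.

Let $\zeta\in\partial S$. The convex function $\lambda\mapsto f(\lambda\zeta)$ takes values in $[-h,0]$ on $[-1/d,1]$. Its slope at $\lambda\in[0,1)$ therefore lies between $-dh$ and $h/(1-\lambda)$. So $J\le d+1$ on each interval $[\lambda,\lambda']$ with $0\le\lambda'-\lambda\le1-\lambda'$ and $\lambda\ge0$. Passing through the points $1-2^{-j}$ we obtain
\begin{equation}\label{det}
\sqrt{\frac{1-\lambda}{2}}\le\frac{\det f''(\lambda\zeta)}{\det f''(0)}\le\sqrt{\frac2{1-\lambda}} .
\end{equation}
Since $|f'|\le2h$ on $\B_{1/2}$, the integral of $\det f''$ over this ball is at most $c_1$. Then (\ref{det}) gives $\det f''(0)\le c_2$ and $\int_S\det f''\le c_3\det f''(0)$. Aleksandrov's estimate (\cite{Gut}, Theorem 1.4.2) states that
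\[
h^d=|f(z_0)|^d\le c_4\operatorname{dist}(z_0,\partial S)\int_S\det f''.
\]
Hence $\operatorname{dist}(z_0,\partial S)\ge c_5$ and $\det f''(0)\ge c_6$. By (\ref{det}), $\det f''(z_0)\ge c_7$.

Now $f(z_0+\cdot)+h$ is the cumulant function of a linear image of $\mathcal X_t-m(t)$, and it is at most $1$ on $\B_{c_5}$. So the covariance matrix $f''(z_0)$ is at most $c_8I$. The bound on its determinant shows that it is at least $c_9I$. Standardizing gives (\ref{B}) at $t$. On the remaining compact set (\ref{B}) holds by continuity.

\emph{Step 2.} Let $L$ be any limit as in Lemma \ref{LemCompact}(b). By that lemma and (\ref{osc}), $\det L''=1$ on $\Omega$. Each $L_\psi$ is a cumulant function bounded by $1$ on a fixed ball. So $L_\psi''\ge I/2$ on a smaller fixed ball, and the metric $L''$ is complete. By (C), $L(z)=|z|^2/2$. Thus every limit point of the standardized tilted laws is normal.
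\end{proof}

\subsection{Wishart limits: a difference between the line and higher dimensions}

On the line, the exponential law attracts the uniform law and the Laplace law, whose supports are not half-lines. In higher dimensions this freedom disappears. Let $\operatorname{Aut}(V)$ be the group of all linear automorphisms of $V$.

\begin{thm}\label{ThmWishart}
Assume (\ref{H}), let $d\ge2$, and let $R$ be a full Wishart vector in $\R^d$, with cone $V$ and transform $\Delta$.

(a) If $X\in\DA(R)$, there are an invertible affine image $X'$ of $X$ and $y_0\in V$ such that the closed convex hull of the support of $X'$ is $\overline{V^*}$, and
\[
\phi(y):=E\exp\big(-\ip{y-y_0}{X'}\big)
\]
is finite exactly on $V$.

(b) Suppose that every $g\in\operatorname{Aut}(V)$ multiplies $\Delta$ by a constant, as for the classical Wishart laws. Then $X\in\DA(R)$ if and only if $X'$ and $y_0$ can be chosen as in (a) with $\phi=l\,\Delta$, where $l$ is slowly varying: for each $y\in V$,
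\[
l(gy)/l(ge)\to1\quad\text{as }ge\to\partial,\ g\in\operatorname{Aut}(V).
\]
\end{thm}

The main step is the next lemma, proved in the Appendix. In it, $\Omega\ni0$ is an open convex cone with vertex $p$ and containing no line. The group $G$ of affine automorphisms of $\Omega$ is transitive and contains the homotheties with centre $p$, and its elements fixing $0$ are orthogonal.

\begin{lem}\label{LemVertex}
Let $d\ge2$ and let $\OO\subset\R^d$ be open and convex. Let $\varphi_t(z)=t+B_tz$, $t\in\OO$, with $B_t$ and $B_t^{-1}$ locally bounded. Assume (T), with $\OO$ and $G$ in place of $\N$ and $G(L)$. Then, as $t\to\partial$, either $\OO=\R^d$ and $B_t^{-1}\to0$, or $\OO$ is a cone other than $\R^d$ with a vertex $t_0$ such that $\varphi_t^{-1}(t_0)\to p$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{ThmWishart}]
(a) We may assume that $R$ has covariance $I$. Apply Theorem \ref{ThmTauber} to $W=ER-R$, so that $L(z)=\log\Delta(e+z)+\ip{z}{ER}$ and $\Omega=V-e$. The transposed group of $T_0$ is transitive on $V^*$ \cite{V2}, whence $L'(\Omega)=ER-V^*$.

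Lemma \ref{LemVertex} applies to $\N$ with $p=-e$. It also applies to $\M$, with the maps $\xi\mapsto m(t)+B_t^{-T}\xi$, the cone $L'(\Omega)$, the vertex $ER$ and the affine group $L'\circ G(L)\circ(L')^{-1}$. Indeed $K'_{\varphi_t}$ converges to the diffeomorphism $L'$, and this carries (T) over to $\M$.

Since $B_t$ and $B_t^{-1}$ cannot both tend to $0$, one of $\N,\M$ falls under the second case of the lemma. Suppose that $\N$ does, and take $y\in\N-t_0$. Along $t=t_0+\rho y$, $\rho\to\infty$,
\[
\frac{d}{d\rho}\ip{y}{m(t)}=|B_t^{-1}y|^2=O(\rho^{-2}).
\]
The slope $\ip y{m(t)}$ increases to $\sup_{x\in\M}\ip yx$, which is therefore finite. So $\M\ne\R^d$. The same argument for the Legendre transform of $K$ exchanges the roles of $\N$ and $\M$. Thus in all cases $\N=t_0+\mathcal V$ and $\M=x_0-\mathcal U$, with open convex cones $\mathcal V,\mathcal U$, and
\begin{equation}\label{vertices}
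B_t^{-1}(t-t_0)\to e,\qquad B_t^T\big(x_0-m(t)\big)\to ER .
\end{equation}

By (\ref{vertices}), $\ip{y}{x_0-m(t_0+\rho y)}=O(1/\rho)$ for $y\in\mathcal V$. Hence $\ip yx\ge0$ on $\mathcal V\times\mathcal U$. On the other hand each compact subset of $V$ lies eventually in $B_t^{-1}\mathcal V$, and each compact subset of $V^*$ lies eventually in $B_t^T\mathcal U$. As $V$ and $V^*$ are dual, it follows that
\begin{equation}\label{cones}
B_t^{-1}\mathcal V\to V,\qquad B_t^T\mathcal U\to V^* ,
\end{equation}
locally in the Hausdorff distance.

Fix $y_1\in\mathcal V$ and let $t=t_0+gy_1\to\partial$, where $g$ runs through linear automorphisms of $\mathcal V$. By (\ref{vertices}) and (\ref{cones}), the image of $(\mathcal V-y_1)\cap(y_1-\mathcal V)$ under $B_t^{-1}g$ tends to $(V-e)\cap(e-V)$, a bounded neighbourhood of $0$. So $B_t^{-1}g$ and its inverse are bounded, and
\begin{equation}\label{limpt}
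\text{each limit point $o$ of $B_t^{-1}g$ satisfies $o\mathcal V=V$ and $oy_1=e$.}
\end{equation}
When the $g$ are homotheties, (\ref{cones}) also gives $o^{-T}\mathcal U=V^*$. After a linear transformation of $X$ we thus have $\mathcal V=V$ and $\mathcal U=V^*$. Take $X'=x_0-X$ and $y_0=-t_0$.

(b) Let $X\in\DA(R)$ and keep this notation. For $t=t_0+ge$ and $z=B_t^{-1}g(y-e)$,
\[
\log\frac{\phi(gy)}{\phi(ge)}=K_{\varphi_t}(z)-\ip{z}{B_t^T(x_0-m(t))}.
\]
By (\ref{vertices}) and (\ref{limpt}), the limit points of this expression are of the form $\log\Delta(oy)$, with $o\in\operatorname{Aut}(V)$ and $oe=e$. They all equal $\log\Delta(y)$, so $l$ is slowly varying.

Conversely, $\phi(gy)/\phi(ge)$ is the Laplace transform at $y-e$ of $g^TX'$, under the tilt with parameter $ge$. If it tends to $\Delta(y)$ on $V$, the continuity theorem gives (\ref{DA}).
\end{proof}

\section{Limit laws under exceedances}\label{SectExc}

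We return to the sample. For $t\in\N\setminus\{0\}$ let $P_{n,t}$ be the law of $X_1$ given
\[
\ip{t}{S_1^n/n}\ge\ip t{m(t)},
\]
and put $\sigma(t):=|s(t)t|$. The next result shows that Section \ref{SectMain} describes exactly the limits of $P_{n,t}$, provided that $n$ is large with respect to the level.

\begin{thm}
Assume (\ref{H}). Let $W$ be full and let $\alpha_t$ be invertible affine maps. The following are equivalent.
\begin{itemize}
\item[(i)] (\ref{DA}) holds.
\item[(ii)] The image of $P_{n,t}$ under $\alpha_t$ tends to the law of $W$ whenever $t\to\partial$ and $n/(1+\sigma(t))\to\infty$.
\item[(iii)] For some function $n_0$, this convergence holds whenever $t\to\partial$ and $n\ge n_0(t)$.
\end{itemize}
\end{thm}

\begin{proof}
We use Csisz\'ar's entropy method \cite{Csiszar}. Let $U:=\ip t{S_1^n-nm(t)}$. With respect to $\Pi_t^{\otimes n}$, the conditioned sample has density $c^{-1}e^{-U}\mathbf 1_{U\ge0}$, where $c$ is a normalizing constant. Its relative entropy is thus at most $-\log c$.

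Let $\gamma\ge1$ be the third absolute moment of the standardized variable $\ip t{\mathcal X_t}$. For $n\ge64\gamma^2$ the Berry--Esseen bound, with constant $0.8$, gives
\[
\Pi_t^{\otimes n}\big(0\le U\le8\gamma\sigma(t)\big)\ge(0.34\cdot8-1.6)\frac{\gamma}{\sqrt n}\ge\frac1{\sqrt n}.
\]
So $-\log c\le8\gamma\sigma(t)+\frac12\log n$. Superadditivity of relative entropy and Pinsker's inequality yield
\[
2\sup_E|P_{n,t}(E)-\Pi_t(E)|^2\le\frac{8\gamma\sigma(t)+\frac12\log n}{n},
\]
the supremum being over Borel sets. Under (i), $\gamma$ is bounded by (\ref{B}), and (ii) follows. Clearly (ii) implies (iii). Under (iii), choose $n=n(t)\ge n_0(t)$ so large that the last bound applies and tends to $0$. This gives (i).
\end{proof}

\section{Appendix}

\subsection{Proof of Theorem \ref{ThmStructure}}

Write $G=G(L)$, and $g'$ for the linear part of an affine map $g$.

\textbf{Step 1: a homogeneous potential which is finite everywhere is quadratic.} After subtracting an affine function, $L(z)\ge c|z|-c'$ with $c>0$. Let $g\in G$. Split the space as $E_1\oplus E_2$, where $E_1$ is the generalized eigenspace of $g'$ for the eigenvalue $1$ and $E_2$ is the invariant complement. Moving the origin, we may assume that $g(0)\in E_1$. Then $z_j:=g^j(0)$ grows at most polynomially. So does $L(z_j)$, because $L\circ g-L$ is affine. For any $w$ the second difference
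\[
L(z_j+g'^{\,j}w)+L(z_j-g'^{\,j}w)-2L(z_j)
\]
does not depend on $j$. Hence $g'^{\,j}w$ grows at most polynomially. The same holds for $g^{-1}$, so $|\det g'|=1$. By transitivity $\det L''$ is constant. A homogeneous Riemannian metric is complete, and (C) applies.

\textbf{Step 2: the normal part.} In general write the domain as $\R^{d_1}\times D$, where $D$ contains no line. Each $g\in G$ has the form $g(u,v)=(g_1u+a(v),\bar gv)$ with $a$ affine. The elements which preserve a given fibre are transitive on it. By Step 1, $L$ is quadratic in $u$, and so
\[
\Psi(z,v):=\sup_u\{\ip zu-L(u,v)\}=\tfrac12\ip z{A(v)z}+\ip z{c(v)}-\Lambda(v),
\]
with smooth $A>0$, $c$ and $\Lambda$. Let $z_g$ be the gradient in $u$ of $L\circ g-L$. Then
\[
\Psi(z,\bar gv)-\Psi(g_1^Tz-z_g,v)\quad\text{is affine in }v .
\]
Fix $v$ and $z$. Choose $g$ sending the point of the fibre over $v$ where $\partial_uL=0$ to the point of that fibre where $\partial_uL=z$. Then $\bar gv=v$ and $g_1^Tz=z_g$, so that
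\[
\bar g'^{\,T}\,\partial_v^2\Psi(z,v)\,\bar g'=\partial_v^2\Psi(0,v).
\]
The map $\bar g'$ preserves $(D-v)\cap(v-D)$, a bounded neighbourhood of $0$. Hence the polynomial $z\mapsto\partial_v^2\Psi(z,v)$ is bounded, and so constant. This proves that $A$ and $c$ are affine.

Taking $u-c(v)$ as a new coordinate gives (\ref{struct}). An element of $G$ which sends one point of $\{u=0\}$ to another has $z_g=0$, and so it preserves $\{u=0\}$. The closed subgroup $G_0$ of the maps $(g_1u,\bar gv)$ in $G$ is therefore transitive on $D$. Its elements satisfy $A\circ\bar g=g_1Ag_1^T$, and $\Lambda\circ\bar g-\Lambda$ is affine. If $D$ is a point the proof is complete, so assume that it is not.

\textbf{Step 3: removing the linear terms.} Fix $v_*\in D$. Let $\bar g_kv_*$ tend to an extreme point of $\overline D$, with $g_k\in G_0$; this device goes back to Benz\'ecri \cite{Benzecri}. For $w$ in a fixed small ball, both points $\bar g_kv_*\pm\bar g_k'w$ lie in $D$. Extremality forces $\bar g_k'\to0$. Fix $g\in G_0$ with $\|\bar g'\|\le1/2$. Since $\bar g'-I$ is invertible, we can subtract a linear function from $\Lambda$ so that $\Lambda\circ\bar g-\Lambda$ is constant. Then $v_k:=\bar g^{-k}v_*$ satisfies $\Lambda'(v_k)\to0$.

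Let $h\in G_0$. The set $D$ contains balls of radius $c2^k$ around $v_k$ and $\bar hv_k$, hence around each point of the segment joining them. Consider the Hilbert metric of $D$, given by the norms
\[
\|w\|_v=\frac1{\lambda_+}+\frac1{\lambda_-},\qquad\lambda_\pm=\sup\{\lambda:v\pm\lambda w\in D\}.
\]
It is invariant, and segments are geodesics. By the triangle inequality through $v_*$ and $\bar hv_*$, our segment has length $O(k)$. Along it $\|w\|_v=O(2^{-k})|w|$. By transitivity $|\Lambda''(v)(w,w')|\le c'\|w\|_v\|w'\|_v$ on $D$. Integrating along the segment gives
\[
|\Lambda'(\bar hv_k)-\Lambda'(v_k)|=O(k2^{-k}).
\]
The constant gradient of $\Lambda\circ\bar h-\Lambda$ equals $\bar h'^{\,T}\Lambda'(\bar hv_k)-\Lambda'(v_k)$, which tends to $0$. So $\Lambda\circ\bar h-\Lambda$ is constant.

\textbf{Step 4: the triangular group.} The Lie algebra of $G_0$ provides affine vector fields which span the tangent spaces of $D$. By Step 3 the derivative of $\Lambda$ along each of them is constant. By Cramer's rule $d\Lambda$ is a rational form. The maps $(g_1u,\bar gv)$ which preserve this form and satisfy $A\circ\bar g=g_1Ag_1^T$ make up a real algebraic group containing $G_0$.

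Since $\Lambda$ blows up on $\partial D$, the set $D$ is a connected component of the set of points near which the rational form extends continuously. So the identity component of the algebraic group preserves $D$, and it is transitive there. Decompose it by (V1). The compact factor fixes a point of $D$, namely the barycentre of an orbit. Hence the triangular factor is transitive on $D$. Let $T$ be the group which it induces on $D$. Its stabilizers are bounded groups with positive eigenvalues, and so they are trivial. By (V2), $(D,T)$ is a Siegel pair. A linear change of $u$ gives $A(v_0)=I$, and an element of $G$ brings $z_0$ to $(0,v_0)$. \qed

\subsection{Proof of Lemma \ref{LemVertex}}

\textbf{Step 1: a contraction towards the vertex.} Every element of $G$ fixes $p$, the only extreme point of $\overline\Omega$. So it commutes with the homotheties with centre $p$. Choose $r$ with $\B_{2r}\subset\Omega$; then also $-p+\B_r\subset\Omega$. The linear parts of the $g\in G$ with $|g(0)|\le2r$, and their inverses, are bounded. Let $c>1$ exceed their common bound, and put $N=\lceil2c\rceil$. Fix $\rho>0$ with $2\rho cN\le1/2$ and $5\rho|p|\le r/4$. Let $\delta$ be the homothety with centre $p$ and ratio $\rho$, and put
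\[
\Phi(t):=\varphi_t(\delta(0))=\varphi_t\big((1-\rho)p\big).
\]
By (T), the limit points of $\varphi_t^{-1}\varphi_{\Phi t}$ have the form $\delta o$, with $o\in G$ orthogonal. There is thus a compact $C\subset\OO$ such that for $t\notin C$:
\begin{itemize}
\item[(1)] $\Phi t$, $\varphi_t(\B_{2r})$ and $\varphi_t(-p+\B_r)$ lie in $\OO$, and $\|B_t^{-1}B_{\Phi t}\|\le2\rho$;
\item[(2)] if $|\varphi_t^{-1}t'|\le2r$, then $B_t^{-1}B_{t'}$ and its inverse have norm at most $c$;
\item[(3)] if $|\varphi_t^{-1}t'|\le r$, then $|\varphi_{\Phi t}^{-1}\Phi t'|\le2r$.
\end{itemize}
For (3), note that if $\varphi_t^{-1}\varphi_{t'}\to g$, then the limit points of $\varphi_{\Phi t}^{-1}\Phi t'$ are $(\delta o)^{-1}g\delta(0)=o^{-1}g(0)$.

Let $j(t)\le\infty$ be the first time at which the orbit $\Phi^jt$ enters $C$. By (T), $j(t)\to\infty$ as $t\to\partial$. If $j(t)=\infty$, then by (1) the orbit converges to a point $a(t)$, with
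\begin{equation}\label{near}
|\varphi_t^{-1}a(t)-p|\le\rho|p|+|p|\sum_{j\ge1}(2\rho)^j\le r/4 .
\end{equation}
Since $B_{\Phi^jt}\to0$, the point $a(t)$ lies on the boundary of $\OO$. If $\OO=\R^d$, then $j(t)$ is therefore finite, and $\|B_t^{-1}\|=O((2\rho)^{j(t)})\to0$. From now on $\OO\neq\R^d$.

\textbf{Step 2: near the boundary, $a(t)$ is defined and locally constant.} Put $r_1=r+2c(|p|+2r)$. Let $\OO_\eta$ be the set of points of $\OO$ at distance less than $\eta$ from the boundary, with $\eta$ so small that it misses $C$. For $t\in\OO_\eta$ there is an affine function $\ell$ with unit gradient, positive on $\OO$, with $\ell(t)<\eta$. As $\varphi_t(\B_r)\subset\OO$, we have $\ell\le(1+r_1/r)\eta$ on $\varphi_t(\B_{r_1})$. For $\eta$ small this set therefore misses $C$. It contains the orbit of $t$, so that $j(t)=\infty$.

Call $t'$ a neighbour of $t$ if $|\varphi_t^{-1}t'|\le r$. Start from the string $(t,t')$, where $t\in\OO_\eta$ and $t'$ is a neighbour of $t$. Form a new string by applying $\Phi$ to each point and cutting each link into $N$ equal parts, and repeat. By (2) and (3), each point is again a neighbour of the preceding one. By (1) and (2), the points $t''$ of the $j$-th string satisfy
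\[
\|B_t^{-1}B_{t''}\|\le c(2\rho c)^j.
\]
In the coordinates $\varphi_t^{-1}$, each point of the next string is within $c(|p|+2r)(2\rho c)^j$ of a point of the $j$-th one. So all strings stay in $\varphi_t(\B_{r_1})$, and the construction never meets $C$. In these coordinates the $j$-th string has length at most $rc(2\rho cN)^j$, which tends to $0$. Hence $a(t')=a(t)$.

\textbf{Step 3: the vertex.} For a boundary point $\zeta$ of $\OO$, the function $a$ is constant on the convex set $\{t\in\OO:|t-\zeta|<\eta\}$. Call its value $a(\zeta)$. It is constant on each connected component of the boundary. By (\ref{near}) and (1), $2t-a(t)\in\OO$ for $t\in\OO_\eta$. Hence $\zeta$ is the midpoint of $a(\zeta)$ and of another point of $\overline\OO$. Consequently
\begin{equation}\label{supp}
\text{every supporting hyperplane of $\OO$ at $\zeta$ contains $a(\zeta)$.}
\end{equation}
The boundary of $\OO$ is connected, unless $\OO$ is a slab between two parallel hyperplanes. So the set $\mathcal A$ of the values $a(\zeta)$ has one or two points. We claim that
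\begin{equation}\label{conv}
\operatorname{dist}(\varphi_t^{-1}\mathcal A,\,p)\to0\quad\text{as }t\to\partial .
\end{equation}
If $j(t)<\infty$, take any $a\in\mathcal A$. Then $\varphi_{\Phi^jt}^{-1}a$ is bounded at $j=j(t)$, uniformly in $t$. If $j(t)=\infty$, the orbit ends in $\OO_\eta$; take $a=a(t)\in\mathcal A$ and use (\ref{near}). In both cases the inequality
\[
|\varphi_{\Phi^jt}^{-1}a|\le|p|+2\rho|\varphi_{\Phi^{j+1}t}^{-1}a|
\]
bounds $|\varphi_{\Phi^jt}^{-1}a|$ by a constant $c'$ for all $j<j(t)$. For fixed $j$, the limit points of $\varphi_t^{-1}\varphi_{\Phi^jt}$ are similarities with ratio $\rho^j$ which fix $p$. The upper limit in (\ref{conv}) is thus at most $\rho^j(c'+|p|)$ for every $j$. This proves (\ref{conv}).

If the boundary is connected, then $\mathcal A=\{t_0\}$. By (\ref{supp}), $\OO$ is a cone with vertex $t_0$, and (\ref{conv}) is the assertion of the lemma.

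It remains to exclude a slab. By (\ref{supp}), $\mathcal A$ then consists of points $a_0,a_1$ on opposite faces. Since $d\ge2$, there are segments crossing the slab outside any given compact set. By (\ref{conv}) such a remote segment is covered by the two sets
\[
I_i=\{t:|\varphi_t^{-1}a_i-p|\le r/4\},\qquad i=0,1,
\]
and by (\ref{near}) it meets both. So it contains a point $t$ of one set, say $I_0$, which is a limit of points $t'\in I_1$. By (T), $\varphi_t^{-1}\varphi_{t'}$ is close to an isometry fixing $p$. Hence $|B_t^{-1}(a_1-a_0)|<r$, and (1) gives $t+a_1-a_0\in\OO$. This is impossible, since $a_1-a_0$ spans the width of the slab. \qed

\end{document}
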